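# A short proof of weak convergence for stationary bootstrap empirical processes of associated sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hwang stated an almost sure weak convergence theorem for the stationary bootstrap empirical process of a stationary associated sequence. Its assumptions include a bounded density, polynomially decaying tails for the series of cube roots of the covariances, and a mean block length of order $n^{\varrho}$ with $1/2<\varrho<1$. We give a short proof of this theorem. The indicators are replaced by a small number of Lipschitz functions, to which Lindeberg's method applies, and the replacement error is estimated by colouring the time indices. The proof covers every $0<\varrho<1$ and gives a polynomial rate in the bounded Lipschitz distance. Under the same conditions on the sequence, it also gives weak convergence of the ordinary empirical process.

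*2010 Mathematics Subject Classification.* Primary 62E20; Secondary 60F17, 62F40, 62G30.

*Key words and phrases.* Stationary bootstrap, empirical process, associated random variables, Lindeberg method.

## 1. Introduction, notations and assumptions

Consider a strictly stationary real sequence $\{X_i, i\in\mathbb Z\}$ with marginal distribution function $F$. Write $F_n$ for the empirical distribution function of $X_1,\dots,X_n$, and put $G_n=\sqrt n(F_n-F)$. Under weak dependence, the natural limit of $G_n$ in the Skorohod space $D[-\infty,\infty]$ is the centered Gaussian process $G$ with

$$\operatorname{Cov}(G(s),G(t))=\sum_{k\in\mathbb Z}\operatorname{Cov}\big(\mathbb I(X_0\le s),\mathbb I(X_k\le t)\big).\tag{1}$$

We study *associated* sequences. This means that any two coordinatewise nondecreasing functions of finitely many $X_i$ have nonnegative covariance whenever the covariance exists.

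For such sequences with continuous $F$, convergence of $G_n$ was proved under $\operatorname{Cov}(F(X_0),F(X_k))=O(k^{-b})$ by Yu [20] for $b>15/2$, by Shao and Yu [19] for $b>(3+\sqrt{33})/2$, and by Louhichi [9] for $b>4$. Demichev [2] lowered the exponent further under an additional monotonicity condition on the bivariate laws. Peligrad [13] treated the moving-block bootstrap of Künsch [8] under association. Politis and Romano [15] treated their stationary bootstrap [14] under strong mixing.

The stationary bootstrap places $X_1,\dots,X_n$ on a circle and concatenates arcs of this circle until $n$ values $X_1^*,\dots,X_n^*$ have been collected. The last arc is cut short if necessary. The starting points are uniform on $\{1,\dots,n\}$, the lengths are geometric with mean $1/p$, and these choices are independent of each other and of the data. If $F_n^*$ is the empirical distribution function of the new sample, we set

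$$G_n^*=\sqrt n\,(F_n^*-F_n).$$

The symbol $E^*$ denotes expectation given the data.

The main theorem of Hwang [6, Theorem 2.1] states that, almost surely, $G_n^*$ converges conditionally in distribution to $G$. It assumes that the sequence is stationary, associated and centered, has a continuous bounded density, and satisfies $\sum_{k\ge n}\operatorname{Cov}^{1/3}(X_0,X_k)=O(n^{-\gamma})$ for some $\gamma>0$. It also assumes $p=cn^{-\varrho}$ with $1/2<\varrho<1$.

The only earlier proof we know of is the one in [6]. It passes through a central limit theorem with random sample size, almost sure expansions of block averages, uniform estimates of bootstrap variances, and the restricted chaining argument of [10, 13]. We use none of these, and we do not treat tightness and finite-dimensional convergence separately. Instead, we bound the distance between the two laws directly and sum the bounds over dyadic ranges of $n$.

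Our assumptions are as follows.

**(A1):** The sequence $\{X_i\}$ is strictly stationary and associated, $F$ is continuous, and for some $\gamma>0$,

$$\sum_{k\ge n}\operatorname{Cov}^{1/3}(F(X_0),F(X_k))=O(n^{-\gamma}).$$

**(A2):** $p=cn^{-\varrho}$ for some $c>0$ and $0<\varrho<1$.

Hwang's assumptions imply these. Indeed, if the density is bounded by $a$, then Lemma 5.1 gives $\operatorname{Cov}(F(X_0),F(X_k))\le a^2\operatorname{Cov}(X_0,X_k)$.

Section 2 states the theorem and four lemmas, and Section 3 gives an application. The proofs are in Section 4. Section 5 collects standard tools.

## 2. Main results

Let $\mathcal B$ be the class of functions $\Phi:D[-\infty,\infty]\to[-1,1]$ that are $1$-Lipschitz for the uniform norm.

**Theorem 2.1.** *Under* (A1) *and* (A2) *there is $\eta>0$, depending only on $\gamma$ and $\varrho$, such that*

$$\sup_{\Phi\in\mathcal B}\big|E^*\Phi(G_n^*)-E\Phi(G)\big|=O(n^{-\eta})\quad\text{almost surely}.$$

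*In particular, for almost every realization of the data, $G_n^*\xrightarrow{\rm d}G$ in the Skorohod topology on $D[-\infty,\infty]$.*

We first fix notation. The variables $U_i=F(X_i)$ are stationary, associated and uniform on $[0,1]$. Put $U_i^*=F(X_i^*)$, $r(k)=\operatorname{Cov}(U_0,U_k)$ and $\theta(k)=r(k)^{1/3}$. We may assume $\gamma<1$, and we set

$$\alpha=\frac{\gamma}{2(1+\gamma)},\qquad \beta=\min\Big\{\gamma\varrho,\frac{1-\varrho}2\Big\}.$$

Constants $C$ depend only on the law of the sequence and on $\gamma,c,\varrho$. The $L^q$ norm is written $\|\cdot\|_q$.

For a bounded measurable function $f$ on $[0,1]$, let

$$S_\ell[f]=\sum_{i=1}^{\ell}\big(f(U_i)-Ef(U_0)\big),\qquad W_n^*[f]=\frac1{\sqrt n}\sum_{i=1}^n\big(f(U_i^*)-f(U_i)\big).$$

Let $W$ be the continuous Gaussian process on $[0,1]$ given by (1) for the sequence $\{U_i\}$; see Lemma 5.2. For Lipschitz $f$, put $W[f]=-\int_0^1 f'(u)W(u)\,du$ and $\sigma^2(f)=EW[f]^2$.

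For $m\ge1$ and $J=2^m$, define functions of $u\in[0,1]$ by

$$\phi_{m,j}(u)=(1-|Ju-j|)_+\quad(0\le j\le J),$$

$$f_{m,t}=\sum_{j\le Jt}\phi_{m,j},\qquad h_{m,t}=\mathbb I_{[0,t]}-f_{m,t}\quad(0\le t\le1).$$

Thus $f_{m,t}$ interpolates $\mathbb I_{[0,t]}$ linearly on the grid of mesh $1/J$. It is $J$-Lipschitz and depends on $t$ only through $\lfloor Jt\rfloor$. When $m$ is fixed, we write $f_j=f_{m,j/J}$.

The first two lemmas concern the original sequence.

**Lemma 2.2.** *Assume* (A1), *and let $J=2^m\ge2$.*

(a) *For every $\ell\ge1$,*

$$\Big\|\max_j|S_\ell[\phi_{m,j}]|\Big\|_2\le Cm\big(\sqrt\ell\,J^{-\alpha}+J^{1-2\alpha}\big).$$

(b) *For every $\ell\ge J^2$,*

$$\Big\|\sup_t|S_\ell[h_{m,t}]|\Big\|_2\le C\sqrt\ell\,J^{-\alpha/2}.$$

**Lemma 2.3.** *Assume* (A1). *Let $f$ be $1$-Lipschitz, $Z_i=f(U_i)-Ef(U_0)$ and $H_i=Z_i+\dots+Z_{i+\ell-1}$. For all $\ell,d\ge1$,*

$$|EH_1^2-\ell\sigma^2(f)|\le C\ell^{1-\gamma},\qquad EH_1^4\le C\ell^2,\qquad \operatorname{Var}\Big(\sum_{i=1}^dH_i^2\Big)\le Cd\ell^3.$$

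The next two lemmas concern the bootstrap. In both, $N$ is a large power of two, $n$ ranges over $(N/2,N]$, and $2\le J=2^m\le N$.

**Lemma 2.4.** *Under* (A1) *and* (A2),

$$E\max_nE^*\sup_t|W_n^*[h_{m,t}]|^2\le C\big(J^{-\alpha}+J^4N^{-\varrho}\big)\log^3N.$$

**Lemma 2.5.** *Under* (A1) *and* (A2), *there is a random variable $\Delta$ with $E\Delta\le C(J^{-1}+J^{10}N^{-\beta}\log N)$ such that*

$$\big|E^*g(W_n^*[f_0],\dots,W_n^*[f_J])-Eg(W[f_0],\dots,W[f_J])\big|\le\Delta$$

*for all $n$ and all $g:\mathbb R^{J+1}\to[-1,1]$ that are $1$-Lipschitz for the maximum norm.*

Lemma 2.2 gives Lemma 2.4, and Lemma 2.3 gives Lemma 2.5. The theorem follows by taking $J$ to be a small power of $N$.

**Remark 2.6.** Several of the devices used here are borrowed. Approximation and chaining with Lipschitz ramps come from Dehling, Durieu and Volný [1]. Splitting a dependent sum into colour classes is the method of Janson [7]. Comparison with independent copies at the cost of a sum of covariances goes back to Newman [11]; see [9, 18] for related moment inequalities. The proof of Lemma 2.3 combines the splitting of products in [3] with a spanning tree bound of the kind studied in [5].

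**Remark 2.7.** Lemma 5.1 of [6] asserts that $pL\to1$ in probability for a geometric block length $L$, and the proofs of Lemmas 2.2–2.4 there rely on this. The assertion is false, since $P(pL>2)\to e^{-2}$. Theorem 2.1 shows that the main theorem of [6] is nevertheless true. We need only the expected number of blocks of each length.

## 3. Application

Lemma 2.2 also shows that $G_n$ has the same limit as $G_n^*$. This section is not used in the proof of Theorem 2.1.

**Theorem 3.1.** *Under* (A1), *$G_n\xrightarrow{\rm d}G$ in $D[-\infty,\infty]$. In particular, this holds for a strictly stationary associated sequence with continuous $F$ and $\operatorname{Cov}(F(X_0),F(X_k))=O(k^{-b})$ for some $b>3$.*

The corresponding condition in [9] is $b>4$.

## 4. Proofs

*Proof of Lemma 2.2.* (a) Write $\phi_j=\phi_{m,j}$ and $Q=\lceil J^{1/(1+\gamma)}\rceil\le2J^{1-2\alpha}$.

Colour the indices $1,\dots,\ell$ in increasing order, using $2Q$ colours. When $i$ is reached, at least $Q$ colours are absent from its $Q$ immediate predecessors. The earlier indices $i'$ bearing these colours contribute at most $CQ^{-\gamma}$ to $\sum\theta(i-i')$, by (A1). Hence one of these colours contributes at most $CQ^{-1-\gamma}\le C/J$, and we give that colour to $i$. Since $\sum\theta^3\le(\sum\theta)^3$, every colour class $A$ satisfies

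$$\sum_{i',i\in A,\ i'<i}r(i-i')\le C|A|J^{-3}.\tag{2}$$

Fix a class $A$, and put

$$T_j=\sum_{i\in A}\big(\phi_j(U_i)-E\phi_j(U_0)\big),\qquad \lambda=1+\sqrt{|A|/J},\qquad g(y)=(|y|-m\lambda)_+^2.$$

Let $T_j'$ be the same sum formed from independent uniform variables, independent of $\{U_i\}$. Its summands are bounded by $1$ and have variance at most $1/J$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ therefore gives $Ee^{\pm T_j'/\lambda}\le e$. Since $g(y)\le2\lambda^2e^{-m}e^{|y|/\lambda}$, we obtain

$$\sum_{j=0}^JEg(T_j')\le4e(J+1)e^{-m}\lambda^2\le C\lambda^2.\tag{3}$$

To pass from $T_j$ to $T_j'$, replace the $U_i$, $i\in A$, by their independent counterparts in decreasing order of $i$. At step $i$, condition on the variables already inserted. The current sum is then $V+\phi_j(U_i)$, where $V$ is a constant plus $\sum_{i'\in A,\,i'<i}\phi_j(U_{i'})$. We have

$$g(V+\phi_j(u))=g(V+\phi_j(0))+\int_0^1\mathbb I(u>x)\,\phi_j'(x)\,g'(V+\phi_j(x))\,dx.$$

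Put $b_j(u)=\int_0^u|\phi_j'|$. Since $g'$ is $2$-Lipschitz, Lemma 5.1 shows that step $i$ changes the expectation of $g$ by at most

$$\int_0^1|\phi_j'(x)|\,\big|\operatorname{Cov}\big(\mathbb I(U_i>x),g'(V+\phi_j(x))\big)\big|\,dx\le2\sum_{i'\in A,\ i'<i}\operatorname{Cov}(b_j(U_i),b_j(U_{i'})).$$

The functions $b_j$ are nondecreasing and $\sum_jb_j(u)=2Ju$. Thus, by association,

$$\sum_j\operatorname{Cov}(b_j(U_i),b_j(U_{i'}))\le\sum_{j,j'}\operatorname{Cov}(b_j(U_i),b_{j'}(U_{i'}))=4J^2r(i-i').$$

With (2) and (3), this yields $\sum_jEg(T_j)\le C\lambda^2+C|A|/J\le C\lambda^2$.

Now $\max_j|T_j|\le m\lambda+(\sum_jg(T_j))^{1/2}$, so $\|\max_j|T_j|\|_2\le Cm\lambda$. Summing over the classes and using $\sum_A\sqrt{|A|}\le\sqrt{2Q\ell}$, we get the bound $Cm(Q+\sqrt{Q\ell/J})$. This proves (a).

(b) Put $B_k=\max_j|S_\ell[\phi_{k,j}]|$, and let $K$ be the largest integer with $2^{(1-\alpha)K}\le\sqrt\ell$. Then $K\ge m$ and $\ell2^{-K}\le2\sqrt\ell\,2^{-\alpha K}$. By (a), $\|B_k\|_2\le Ck\sqrt\ell\,2^{-\alpha k}$ for $1\le k\le K$.

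The difference $f_{k,t}-f_{k-1,t}$ is either zero or $\pm\frac12\phi_{k,j}$ for some $j$. Also, $|h_{K,t}|\le\psi:=\phi_{K,j}+\phi_{K,j+1}$ for some $j$, whence

$$|S_\ell[h_{K,t}]|\le S_\ell[\psi]+2\ell E\psi(U_0)\le2B_K+4\ell2^{-K}.$$

It follows that

$$\sup_t|S_\ell[h_{m,t}]|\le\sum_{m<k\le K}B_k+2B_K+4\ell2^{-K}.$$

The right side has $L^2$ norm at most $Cm\sqrt\ell\,2^{-\alpha m}\le C\sqrt\ell\,J^{-\alpha/2}$. □

*Proof of Lemma 2.3.* We have $|Z_i|\le1$, and $|EZ_0Z_k|\le r(k)$ by Lemma 5.1. By Lemma 5.2, $\sigma^2(f)=\sum_kEZ_0Z_k$. Hence

$$|EH_1^2-\ell\sigma^2(f)|\le2\sum_{j=1}^\ell\sum_{k\ge j}r(k)\le C\ell^{1-\gamma}.$$

Let $\kappa=\kappa(Z_{i_1},\dots,Z_{i_4})$ be the fourth cumulant, that is, $EZ_{i_1}Z_{i_2}Z_{i_3}Z_{i_4}$ minus the three products of two covariances. Split $\{1,2,3,4\}$ into nonempty sets $A$ and $B$. Then $\kappa$ equals $\operatorname{Cov}(\prod_{a\in A}Z_{i_a},\prod_{b\in B}Z_{i_b})$ minus at most three products, each of which contains a factor $EZ_{i_a}Z_{i_b}$ with $a\in A$, $b\in B$. Lemma 5.1, with the dominating functions $\sum_{a\in A}U_{i_a}$ and $\sum_{b\in B}U_{i_b}$, gives

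$$|\kappa|\le7\max_{a\in A,\ b\in B}r(i_a-i_b).$$

This holds for every split, so the graph joining $a$ and $b$ when $7r(i_a-i_b)\ge|\kappa|$ is connected. A spanning tree $T$ of this graph has three edges, and therefore $|\kappa|\le7\prod_{ab\in T}\theta(i_a-i_b)$. Summing over the $16$ trees on four vertices, we find

$$\sum_{i_2,i_3,i_4\in\mathbb Z}|\kappa|\le112\Big(\sum_{k\in\mathbb Z}\theta(k)\Big)^3<\infty.\tag{4}$$

Consequently $EH_1^4\le3(EH_1^2)^2+C\ell\le C\ell^2$.

Finally,

$$\operatorname{Cov}(H_i^2,H_j^2)=2(EH_iH_j)^2+\kappa(H_i,H_i,H_j,H_j).$$

Each index lies in exactly $\ell$ of the blocks defining the $H_j$, $j\in\mathbb Z$. Thus $\sum_j|EH_iH_j|\le C\ell^2$ and, by (4), $\sum_j|\kappa(H_i,H_i,H_j,H_j)|\le C\ell^2$. Since $|EH_iH_j|\le C\ell$, we get $\sum_j|\operatorname{Cov}(H_i^2,H_j^2)|\le C\ell^3$, which proves the last assertion. □

The next two proofs share two observations about the bootstrap blocks.

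First, the block lengths, with the last one truncated, arise by cutting each of the $n-1$ gaps of $\{1,\dots,n\}$ independently with probability $p$. The expected number of blocks of length $\ell$ is at most $(np^2+2p)(1-p)^{\ell-1}$ for $\ell<n$, and equals $(1-p)^{n-1}$ for $\ell=n$. For all $n\in(N/2,N]$, it is therefore at most

$$w(\ell):=CN^{1-2\varrho}\exp(-c\ell N^{-\varrho}/2).$$

These weights satisfy

$$\sum_{\ell\ge1}w(\ell)\ell^s\le CN^{1+(s-1)\varrho}\qquad(0\le s\le2).\tag{5}$$

Second, let $f$ be a function or a family of functions, and in the latter case let $|\cdot|$ denote the supremum over the family. Put $Z_i=f(U_i)-Ef(U_0)$. For $\ell\le n$, let $H_i=Z_i+\dots+Z_{i+\ell-1}$, and let $\tilde H_i$ be the same sum with indices reduced modulo $n$ to $\{1,\dots,n\}$. With $I$ uniform on $\{1,\dots,n\}$, define

$$\xi_\ell[f]=\tilde H_I-E^*\tilde H_I=\tilde H_I-\frac\ell n\sum_{i=1}^nZ_i.$$

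Given the data and the block lengths $\ell_1,\ell_2,\dots$, the variable $\sqrt n\,W_n^*[f]$ is a sum of independent centered terms distributed as $\xi_{\ell_1}[f],\xi_{\ell_2}[f],\dots$.

Let $M(\ell)$ be the maximum defined in Lemma 5.3. For $i\le n$ we have $|H_i|\le M(\ell)$ and $|\tilde H_i|\le2M(\ell)$. Moreover, $\tilde H_i\ne H_i$ for fewer than $\ell$ values of $i\le n$. Hence, for $q=2,3$,

$$E^*|\xi_\ell[f]|^q\le\frac CN\Big(\sum_{i=1}^N|H_i|^q+\ell M(\ell)^q\Big).\tag{6}$$

The right side does not depend on $n$.

*Proof of Lemma 2.4.* Take the family $f=(h_{m,t})_{0\le t\le1}$, and denote the right side of (6) for $q=2$ by $V_\ell$.

Given the data, $(h_{m,t}(U_i))_{i\le n}$ is a right-continuous step function of $t$ with at most $n+J$ jumps. The supremum over $t$ is thus a maximum of at most $3N$ terms. Apply Lemma 5.4 given the block lengths, and then average over the lengths. This gives

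$$\max_nE^*\sup_t|W_n^*[h_{m,t}]|^2\le\frac{C\log N}{N}\sum_{\ell\le N}w(\ell)V_\ell.$$

For sums of at least $J^2$ consecutive $Z_i$ we use Lemma 2.2(b), and for shorter sums we use $|Z_i|\le2$. Together with Lemma 5.3, this yields

$$\|H_1\|_2\le C\big(\sqrt\ell\,J^{-\alpha/2}+J^2\big),\qquad\|M(\ell)\|_2\le C\big(\sqrt N\,J^{-\alpha/2}\log N+J^2\big).$$

Therefore $EV_\ell\le C(\ell J^{-\alpha}\log^2N+J^4)$. Now use (5) with $s=1$ and $s=0$. □

*Proof of Lemma 2.5.* For a $1$-Lipschitz function $f$ and $\ell\le N$, put

$$\delta_\ell(f)=\max_{n}\Big\{N^{-1}\big|E^*\xi_\ell[f]^2-\ell\sigma^2(f)\big|+N^{-3/2}E^*|\xi_\ell[f]|^3\Big\},$$

where the maximum is over $n\in(N/2,N]$ with $n\ge\ell$. We claim that

$$E\delta_\ell(f)\le C\big((\ell/N)^{3/2}\log N+\ell^{1-\gamma}/N\big).\tag{7}$$

Lemmas 2.3 and 5.3 give

$$\|M(\ell)\|_4\le C(N\ell)^{1/4},\qquad\Big\|\max_n\Big|\sum_{i\le n}(H_i^2-EH_1^2)\Big|\Big\|_2\le C\sqrt{N\ell^3}\,\log N.$$

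By (6), it follows that $E\max_nE^*|\xi_\ell[f]|^3\le C\ell^{3/2}$. Also,

$$\big|E^*\xi_\ell[f]^2-\ell\sigma^2(f)\big|\le|EH_1^2-\ell\sigma^2(f)|+\frac1n\Big|\sum_{i\le n}(H_i^2-EH_1^2)\Big|+\frac{4\ell}nM(\ell)^2+\frac{\ell^2}{n^2}M(N)^2.$$

The first term on the right is at most $C\ell^{1-\gamma}$. Each of the other three has a maximum over $n$ with expectation at most $C\ell^{3/2}N^{-1/2}\log N$. This proves (7).

Convolve $g$ with $\prod_{j=0}^JJ\chi(Jx_j)$, where $\chi$ is a fixed smooth probability density supported in $[-1,1]$. This changes $g$ by at most $1/J$. Every partial derivative of order two or three of the smoothed function is bounded by $CJ^3$, because at most three factors of the kernel are differentiated.

Condition on the block lengths and apply Lindeberg's replacement method to the smoothed function. For each block, of length $\ell$ say, replace $(\xi_\ell[f_j])_j$ by an independent copy of $\sqrt\ell\,(W[f_j])_j$. The lengths add up to $n$, so after all replacements the normalized sum has the law of $(W[f_j])_j$. By Taylor's formula, one replacement costs at most

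$$\frac{CJ^3}{N}\sum_{j,j'}\big|E^*\xi_\ell[f_j]\xi_\ell[f_{j'}]-\ell EW[f_j]W[f_{j'}]\big|+\frac{CJ^5}{N^{3/2}}\sum_j\big(E^*|\xi_\ell[f_j]|^3+\ell^{3/2}E|W[f_j]|^3\big).$$

The functions $(f_j\pm f_{j'})/(2J)$ are $1$-Lipschitz and include $f_j/J$. By polarization and the bound $\sigma(f_j)\le CJ$, the cost is at most

$$R_\ell:=CJ^8\sum_{j,j',\pm}\delta_\ell\Big(\frac{f_j\pm f_{j'}}{2J}\Big)+CJ^9(\ell/N)^{3/2}.$$

Averaging over the lengths, we may take $\Delta=2/J+\sum_{\ell\le N}w(\ell)R_\ell$. By (7), and by (5) with $s=3/2$ and $s=1-\gamma$,

$$E\Delta\le2/J+CJ^{10}\big(N^{-(1-\varrho)/2}\log N+N^{-\gamma\varrho}\big).\qquad\square$$

*Proof of Theorem 2.1.* Almost surely, no $X_i$ lies in any of the countably many maximal nondegenerate closed intervals on which $F$ is constant. On this event, $X_i\le t$ is equivalent to $U_i\le F(t)$ for all $i$ and $t$. Thus $G_n^*(t)=W_n^*[\mathbb I_{[0,F(t)]}]$, and we may take $G=W\circ F$.

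Given a large power of two $N$, let $J=2^m$ be the largest power of two not exceeding $N^{\beta/11}$. For $\Phi\in\mathcal B$, the function

$$g(x_0,\dots,x_J)=\Phi\big(t\mapsto x_{\lfloor JF(t)\rfloor}\big)$$

satisfies the hypothesis of Lemma 2.5. Hence, for all $n\in(N/2,N]$ and all $\Phi\in\mathcal B$,

$$|E^*\Phi(G_n^*)-E\Phi(G)|\le\varepsilon_N:=\max_nE^*\sup_t|W_n^*[h_{m,t}]|+\Delta+E\sup_t|W[f_{m,t}]-W(t)|.$$

For $t<1$, $W[f_{m,t}]$ is the average of $W$ over a grid cell containing $t$. For $t=1$, both $W[f_{m,t}]$ and $W(t)$ vanish. By Lemma 5.2, the last term of $\varepsilon_N$ is therefore at most $CJ^{-\alpha/2}$.

Our choice of $J$ gives $J^{10}N^{-\beta}\le J^{-1}$ and $J^4N^{-\varrho}\le J^{-1}$. Lemmas 2.4 and 2.5 now yield

$$E\varepsilon_N\le CJ^{-\alpha/2}\log^2N\le CN^{-\alpha\beta/22}\log^2N.$$

For $0<\eta<\alpha\beta/22$, the series $\sum_NN^\eta\varepsilon_N$ over powers of two has finite expectation. Thus $N^\eta\varepsilon_N\to0$ almost surely, which is the first assertion.

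The Skorohod metric is bounded by the uniform distance. Every bounded Lipschitz function for that metric is therefore a multiple of a member of $\mathcal B$, and the portmanteau theorem gives the second assertion. □

*Proof of Theorem 3.1.* Newman's central limit theorem [11] states that the normalized centered sums of a square integrable stationary associated sequence with summable covariances are asymptotically normal, with variance equal to the sum of the covariances.

Fix $m$. The theorem applies to $\{f(U_i)\}$ whenever $f$ is a nonnegative combination of the nonincreasing functions $f_j$. Hence the vectors $(n^{-1/2}S_n[f_j])_j$ are tight. Any subsequential limit has Gaussian marginals, so its characteristic function is entire. This function agrees with that of $(W[f_j])_j$ on the positive orthant, and therefore everywhere.

The three-term comparison in the preceding proof, with Lemma 2.2(b) in place of Lemma 2.4, now gives

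$$\limsup_n|E\Phi(G_n)-E\Phi(G)|\le C2^{-\alpha m/2}$$

for every Skorohod measurable $\Phi\in\mathcal B$. Let $m\to\infty$. For the last statement, take $\gamma=b/3-1$. □

## 5. Appendix

The following facts are standard. We include proofs of the first three.

**Lemma 5.1** ([12]). *Let $A,B,A_1,B_1$ be functions of finitely many associated variables, and suppose that $A_1\pm A$ and $B_1\pm B$ are coordinatewise nondecreasing. Then $|\operatorname{Cov}(A,B)|\le\operatorname{Cov}(A_1,B_1)$, provided the covariances between $A,A_1$ and $B,B_1$ exist.*

*Proof.* Add the inequalities $\operatorname{Cov}(A_1+A,B_1\pm B)\ge0$ and $\operatorname{Cov}(A_1-A,B_1\mp B)\ge0$. □

**Lemma 5.2** (cf. [13, 17]). *Under* (A1), *the series* (1) *for $\{U_i\}$ converges uniformly and is the covariance of a continuous centered Gaussian process $W$ on $[0,1]$. Moreover,*

$$E\sup_{|s-t|\le\delta}|W(s)-W(t)|\le C\delta^{\alpha/2},$$

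*and $\sigma^2(f)=\sum_k\operatorname{Cov}(f(U_0),f(U_k))$ for every Lipschitz $f$.*

*Proof.* The function $\Gamma_k(s,t)=\operatorname{Cov}(\mathbb I(U_0\le s),\mathbb I(U_k\le t))$ is nonnegative, is $1$-Lipschitz in each variable, and vanishes outside the unit square. Fubini's theorem gives

$$\operatorname{Cov}(f(U_0),f(U_k))=\iint f'(s)f'(t)\Gamma_k(s,t)\,ds\,dt.\tag{8}$$

In particular, $\iint\Gamma_k=r(k)$. If $\Gamma_k$ takes a value $h>0$, then it is at least $h/2$ on a square of side $h/2$, so $r(k)\ge h^3/8$. Thus $\Gamma_k\le2\theta(k)$, and the series converges uniformly. Its sum is nonnegative definite, being the limit of the covariance functions of the empirical processes.

Splitting the next sum at $|k|=|t-s|^{-1/(1+\gamma)}$, we get

$$E(W(t)-W(s))^2\le\sum_k\min\{|t-s|,4\theta(k)\}\le C|t-s|^{2\alpha}.$$

By Kolmogorov's continuity theorem [16, Theorem I.2.1], a centered Gaussian process with this bound has a version whose Hölder seminorm of order $\alpha/2$ is integrable. Finally, summing (8) over $k$ gives the formula for $\sigma^2(f)$. □

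**Lemma 5.3** (Rademacher–Menshov decomposition). *Let $\{Z_i\}$ be a stationary sequence of real variables, or of bounded right-continuous processes on $[0,1]$ with the supremum norm $|\cdot|$. For $\ell\le N$, let $M(\ell)$ be the maximum of $|\sum_{i\in A}Z_i|$ over integer intervals $A\subset(0,2N]$ with at most $\ell$ elements. Let $M_d$ be the corresponding maximum over the intervals $(jd,(j+1)d]\subset(0,2N]$. Then, for $q\ge1$,*

$$M(\ell)\le2\sum_{d\in\{1,2,4,\dots\},\ d\le\ell}M_d,\qquad\|M_d\|_q\le(2N/d)^{1/q}\,\big\||Z_1+\dots+Z_d|\big\|_q.$$

*Proof.* An integer interval is the disjoint union of its maximal dyadic subintervals, and at most two of these have any given length. For the second inequality, bound $M_d^q$ by the sum of the $q$th powers over the at most $2N/d$ intervals. □

**Lemma 5.4** (Nemirovski's inequality [4]). *There is an absolute constant $C$ such that independent, centered, square integrable random vectors $\xi_k$ in $\mathbb R^d$, $d\ge3$, satisfy*

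$$E\Big|\sum_k\xi_k\Big|_\infty^2\le C\log d\,\sum_kE|\xi_k|_\infty^2.$$
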